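# Tail Dependence and the Limits of Additive Dynamic Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang, Lian and Zhang estimate a large dynamic covariance matrix by fitting additive splines to the factor loadings, and bound the loss at one date in probability. Whether their rate also holds on average over dates, or at all dates, depends on how the least squares projection onto additive functions acts on $L^4$ and $L^\infty$. We analyse this projection for every nonsingular Student copula. The zeros of two explicit determinants define an exponent $\gamma\in[0,1/2)$. The projection is bounded on $L^r$, $2\le r<\infty$, exactly when $r\gamma<1$. Its spline version with $K$ equal knot intervals has norm $K^{(\gamma-1/r)_++o(1)}$ for $2\le r\le\infty$. The exponent vanishes for two factors, but can be arbitrarily close to $1/2$ for three.

By slightly perturbing a Student copula, we then construct models that satisfy all the conditions of Yang, Lian and Zhang. With $p\asymp n^\beta$ assets, the average loss of their estimator can diverge for any $\beta>14/9$, and its largest loss for any $\beta>3/2$, whichever admissible common number of knots is used. Their one-date bound tends to zero for $\beta<8/5$. Both thresholds are sharp for i.i.d. factors with uniform margins and well conditioned Gram matrices, bounded errors, and known factor covariance and error variances.

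**Keywords** Additive Models · B-spline · Dynamic Covariance Matrices · Lebesgue Constant · Student Copula

**Mathematics Subject Classification (2020)** 62G08 · 62H12 · 62H05 · 41A15

## 1 Introduction

Factor models make it possible to estimate the covariance matrix of many assets from a short record [7]. Letting the loadings depend on the lagged factors makes that matrix dynamic [11]. Yang, Lian and Zhang [19] take the dependence to be additive and fit it by spline least squares. For $p\ge n$ assets and $K\asymp n^{1/5}$ knots, their bound on the squared entropy loss at date $n+1$ is $O_p(pn^{-8/5})$, up to logarithms.

A covariance model is used on many dates, including those on which several factors are extreme together. One would therefore like the same rate in mean, on average over dates, or uniformly over dates. A covariance matrix is quadratic in the loadings, so these improvements require $L^4$ or $L^\infty$ control of the fitted loadings. Least squares directly controls only their $L^2$ error.

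Spline projections are stable in the supremum norm in one variable [17]. The same holds for tensor product splines and wavelets when the design density is bounded above and below [4, 14], and [14] also begins the analysis of additive models. General series theory, which assumes well conditioned Gram matrices, either loses a factor $K^{1/2}$ [16] or keeps the Lebesgue constant as a parameter [1]. Work on additive models commonly bounds the joint or bivariate densities of the covariates [8, 10, 18]. For uniform margins such a bound rules out tail dependence. In particular it rules out the Student copula, a standard model for financial returns [5]. Gaussian copulas are known to give well conditioned Gram matrices [12], but that is an $L^2$ statement.

We determine the exact growth exponent of the additive spline projection, in every $L^r$ with $r\ge2$, for every nonsingular Student copula. The Gram matrices are always well conditioned, yet the growth can be polynomial. This already happens for three factors with four degrees of freedom and correlations $1/2$, $1/2$ and $0$. It also happens for sufficiently many uncorrelated factors, precisely when there are more than four degrees of freedom. We know of no earlier result of this kind.

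We use this instability to show that, under the conditions of [19], the rate of their estimator does not extend to the mean, the average or the maximum of the loss. The same example refutes the uniform residual bound in the appendix of [19].

Our method adapts the Mellin analysis of corner singularities in elliptic equations [15], with joint extremes of the factors in the role of corners. Spline methods for integral equations with such singularities are studied in [3].

Section 2 introduces the model and the exponent $\gamma$, and Section 3 describes the estimators. The theorems are in Section 4, and Section 5 interprets them for portfolio risk. The proofs are in the Appendix.

## 2 Additive dynamic covariance matrices and Student copulas

We observe $(\mathbf X_t,\mathbf Y_t)\in\mathbb R^q\times\mathbb R^p$ for $t\le n$, with $q\ge2$ fixed. The model of [19] is

$$\mathbf Y_t=\mathbf a(\mathbf X_{t-1})+\mathbf C(\mathbf X_{t-1})\mathbf X_t+\boldsymbol\epsilon_t, \tag{2.1}$$

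where the entries $c_{j,0}$ of $\mathbf a$ and $c_{j,k}$ of $\mathbf C$ are additive functions. The conditional covariance matrix of $\mathbf Y_t$ is

$$\mathbf M_t=\mathbf C(\mathbf X_{t-1})\boldsymbol\Sigma_x(\mathbf X_{t-1})\mathbf C(\mathbf X_{t-1})^{\rm T}+\boldsymbol\Sigma_{0,t}. \tag{2.2}$$

Here $\boldsymbol\Sigma_x$ is the conditional covariance of the factors, and $\boldsymbol\Sigma_{0,t}$ is the diagonal matrix of conditional error variances.

Let $\mathbf U$ have the law $P$ of $\mathbf X_t$. We take its margins to be uniform on $[-1,1]$. The eigenvalue condition requires that, for some $\kappa>0$ and all square integrable $g_l$ with mean zero,

$$E\Big\{\sum_{l=1}^q g_l(U_l)\Big\}^2\ge\kappa\sum_{l=1}^qEg_l(U_l)^2. \tag{2.3}$$

It keeps the normalised additive Gram matrices well conditioned for any number of knots. Let $\Pi$ be the orthogonal projection of $L^2(P)$ onto the additive functions. Let $\Pi_K$ be the projection onto additive splines of a fixed order $m\ge2$, with $K$ equal knot intervals in each variable. We write $\|\Pi_K\|_r$ for its operator norm on $L^r(P)$.

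To define the Student copula, take $\nu>0$ and a positive definite correlation matrix $\mathbf R=(\rho_{lk})$. Let $\mathbf Z\sim N(\mathbf 0,\mathbf R)$ and $W\sim\chi^2_\nu$ be independent. Put $\mathbf V=\mathbf Z/\sqrt W$ and $U_l=2F(V_l)-1$, where $F$ is the distribution function of $V_1$.

For complex $z$, let $e_z^+(x)=|x|^z$ and $e_z^-(x)=\operatorname{sgn}(x)|x|^z$. Define two $q\times q$ matrices by

$$\Phi^\pm_{lk}(z)=\frac{E\{e^\pm_{\nu-z}(Z_l)\,e^\pm_z(Z_k)\}}{E|Z_1|^\nu},\qquad 0\le\operatorname{Re}z\le\nu, \tag{2.4}$$

and set

$$\gamma=\sup\Big\{\frac{\operatorname{Re}z}{\nu}:\ 0<\operatorname{Re}z<\frac\nu2,\ \ \det\Phi^+(z)\det\Phi^-(z)=0\Big\}, \tag{2.5}$$

with $\gamma=0$ if there is no such zero.

**Remark 1** *If $\Phi^\pm(z)\mathbf v=\mathbf 0$, the additive function $\sum_lv_le^\pm_z(V_l)$ grows like $\|\mathbf V\|^{\operatorname{Re}z}$, but the leading term cancels in its conditional mean given any one coordinate. Least squares sees a function only through these conditional means. It can therefore return a large additive function as the best approximation to a bounded one.*

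## 3 Estimation procedure

Put $x_{t,0}=1$. For each asset $j$, minimise

$$\sum_{t=2}^n\Big\{y_{j,t}-\sum_{k=0}^qx_{t,k}s_k(\mathbf X_{t-1})\Big\}^2$$

over additive splines $s_0,\dots,s_q$ with $J$ knot intervals. Let $Q_K$ be the $L^2[-1,1]$ projection onto splines with $K\le J$ intervals, applied to each component of an additive function. Set $\hat c_{j,k}=Q_K\hat s_k$. The numbers $J$ and $K$ are common to all assets.

For $J=K$ the second step does nothing, and we obtain the estimator of [19]. For $J>K$ the procedure follows the presmoothing and resmoothing idea of [10, 13].

Substituting $\hat{\mathbf C}$ into (2.2) gives $\hat{\mathbf M}_t$. The *feasible* version estimates $\boldsymbol\Sigma_x$ by kernel smoothing and $\boldsymbol\Sigma_{0,t}$ by GARCH quasi-likelihood, as in [19, Sections 3.2 and 3.3]. The *oracle* version uses their true values. We study

$$\ell_t=\frac1p\big\|\mathbf M_t^{-1/2}(\hat{\mathbf M}_t-\mathbf M_t)\mathbf M_t^{-1/2}\big\|_F^2,\qquad \bar\ell=\frac1n\sum_{t=2}^{n+1}\ell_t,\qquad \ell^*=\max_{2\le t\le n+1}\ell_t .$$

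## 4 Asymptotic properties

### 4.1 The additive projection

**Theorem 1** *Let $P$ be a Student copula with $\nu>0$ and positive definite $\mathbf R$.*

*(i) Condition (2.3) holds, and $0\le\gamma<1/2$.*

*(ii) For $2\le r<\infty$, $\Pi$ is bounded on $L^r(P)$ if and only if $r\gamma<1$. If $\gamma>0$, some bounded $f$ has unbounded $\Pi f$. If $0<\nu\gamma\le2$, some bounded $f$ has $E|\Pi f|^{1/\gamma}=\infty$.*

*(iii) For $2\le r\le\infty$,*

$$\lim_{K\to\infty}\frac{\log\|\Pi_K\|_r}{\log K}=\Big(\gamma-\frac1r\Big)_+ .$$

**Theorem 2** *The exponent (2.5) has the following properties.*

*(i) If $q=2$, then $\gamma=0$.*

*(ii) If $\Phi^-(0)$ has a negative eigenvalue, then $\gamma>0$. This holds for $q=3$, $\rho_{12}=\rho_{13}=1/2$, $\rho_{23}=0$ and every $\nu\ge4$.*

*(iii) Let $q=3$, $\nu\ge2$ and $z\in(0,1)$. For some common correlation in $(-1/2,0)$ we have $\Phi^-(z)\mathbf 1=\mathbf 0$, and hence $\gamma\ge z/\nu$.*

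*(iv) If $\mathbf R=\mathbf I_q$, then $\gamma\le(1/2-2/\nu)_+$, and $\gamma$ tends to this bound as $q\to\infty$.*

**Remark 2** *Condition (2.3) always gives $\|\Pi_K\|_\infty=O(K^{1/2})$. Theorem 2(iii) with $\nu=2$ shows that the exponent $1/2$ cannot be lowered, even among trivariate Student copulas. For $2\le\nu<4$, its proof and Proposition 2 below give a bounded function whose best additive approximation has no fourth moment.*

### 4.2 The covariance estimator

We use the following assumptions.

(D1) The $\mathbf X_t$ are i.i.d., have uniform margins on $[-1,1]$ and satisfy (2.3).

(D2) The constant terms of the $c_{j,k}$, and the $C^2$ norms of their components, are uniformly bounded.

(D3) The error series are independent of each other and of the factors. They are uniformly bounded martingale differences, with conditional variances uniformly bounded away from zero.

(D4) $p\asymp n^\beta$ for some $\beta\ge1$, and $K\le J$ are integers in $\mathcal I_n=[n^{1/8},\,n^{1/3}/\log n]$.

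**Remark 3** *For large $n$, the interval $\mathcal I_n$ contains every sequence of knot numbers allowed in [19]. Serial independence of the factors and boundedness of the errors restrict our upper bound. They strengthen our lower bound, which needs neither persistent factors nor heavy tailed errors.*

**Theorem 3** *Assume (D1)–(D4), with $J$ and $K$ nonrandom, and let $a_n=K^2(\log n)^2/n^2+K^{-8}$. The oracle estimator satisfies*

$$\ell_{n+1}=O_p(pa_n),\qquad \bar\ell=O_p\{p(a_n+KJ^{-8})\},\qquad \ell^*=O_p\{p(a_n+K^2J^{-8})\}.$$

Theorem 3 follows from standard arguments. For $J=K$ it replaces the term $K^{-8}$ of [19] by $K^{-7}$ on average and by $K^{-6}$ at the worst date. The next theorem shows that neither exponent can be improved.

**Theorem 4** *Let $0<\delta<1/2$. There is a fixed model with three factors and an infinite sequence of assets, whose factor density lies between $1-\delta$ and $1+\delta$ times a Student copula density, with the following properties. It satisfies (D1)–(D3) and conditions (C1)–(C8) of [19], and its errors have all moments.*

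*Observe the first $p\asymp n^\beta$ assets, where $\beta\ge1$, and take $J=K$. Use either the oracle estimator or the feasible estimator with a kernel and bandwidth satisfying (C9) of [19].*

*(i) With probability tending to one, simultaneously for all $K\in\mathcal I_n$,*

$$\bar\ell\ge n^{-\delta}p\Big(\frac{K^2}{n^2}+K^{-7}\Big),\qquad \ell^*\ge n^{-\delta}p\Big(\frac{K^2}{n^2}+K^{-6}\Big).$$

*(ii) For large $n$ and every nonrandom $K\in\mathcal I_n$, the first lower bound also holds for $E\ell_{n+1}$.*

*(iii) If $K\asymp n^{1/5}$, the residuals satisfy $\max_{j,t}|\hat\epsilon_{j,t}-\epsilon_{j,t}|\ge n^{-3/10-\delta}$ with probability tending to one.*

**Remark 4** *By Theorem 3, each oracle loss tends to zero in probability when $\beta$ is below the value in the table. By Theorem 4, each of the four values smaller than $8/5$ is sharp: for any larger $\beta$, the loss diverges in some model.*

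| Loss | $J=K\asymp n^{1/5}$ | Best $J=K$ | $K\asymp n^{1/5}$, $J\asymp n^{1/4}$ |
|---|---|---|---|
| $\ell_{n+1}$ | $8/5$ | $8/5$ | $8/5$ |
| $\bar\ell$ | $7/5$ | $14/9$, at $K\asymp n^{2/9}$ | $8/5$ |
| $\ell^*$ | $6/5$ | $3/2$, at $K\asymp n^{1/4}$ | $8/5$ |

*Theorem 4(i) covers cross-validation of $K$ over $\mathcal I_n$. It is a lower bound for the estimator of [19] and not for all estimators, as the last column shows.*

**Remark 5** *Before its Proposition 2, [19] asserts that the largest residual error is $O_p\{(K\log n/n)^{1/2}+K^{-2}\}$. Theorem 4(iii) with $\delta<1/10$ contradicts this. It does not contradict the one-date statement of Theorem 1 in [19]. The perturbation of the copula is needed: under an exact Student copula and exact additivity, (A.11) below gives a uniform bias of order $K^{-2}$.*

## 5 Application to portfolio risk

The ratio $\mathbf v^{\rm T}\hat{\mathbf M}_t\mathbf v/\mathbf v^{\rm T}\mathbf M_t\mathbf v$ compares the reported variance of a portfolio $\mathbf v$ with its true variance. It is at most $1+(p\ell_t)^{1/2}$. Under Theorem 3 with $J=K\asymp n^{1/5}$, its supremum over portfolios is therefore $O_p(pn^{-4/5}\log n)$ at date $n+1$.

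In the model of Theorem 4, inequality (A.16) shows that, with probability tending to one, the ratio exceeds $pn^{-3/5-\delta}$ on at least a constant times $n^{4/5}$ dates. On those dates the responsible portfolio has no true factor exposure at all. Resmoothing with $J\asymp n^{1/4}$ restores the smaller bound at all dates for the oracle estimator.

## Appendix: Proofs of the Theorems

Positive constants $c$ and $C$ may depend on the model and on fixed exponents, but not on $n$, $J$ or $K$. Norms $\|\cdot\|_r$ and inner products $\langle\cdot,\cdot\rangle$ of univariate functions refer to the uniform law on $[-1,1]$. We allow complex functions in Propositions 1 and 2. This changes the norm of a real operator by at most a factor of two.

We use the following facts about splines [6, 17]. For $1\le r\le r'\le\infty$, $i\in\{1,2\}$ and any spline $s$ with $K$ equal intervals,

$$\|Q_Kh\|_r\le C\|h\|_r,\qquad \|h-Q_Kh\|_r\le CK^{-i}\|h^{(i)}\|_r, \tag{A.1}$$

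$$\|s\|_{r'}\le CK^{1/r-1/r'}\|s\|_r,\qquad \|s'\|_2\le CK\|s\|_2. \tag{A.2}$$

For a tuple $g=(g_1,\dots,g_q)$, let $|g|_r$ be the $\ell^r$ norm of $(\|g_l\|_r)_l$. Let $\mathcal H$ be the Hilbert space of square integrable tuples with centred components. Put

$$Sg=\sum_lg_l(U_l),\qquad (Tg)_l=\sum_{k\ne l}E\{g_k(U_k)\mid U_l\}.$$

On $\mathcal H$ we have $G:=S^*S=I+T$, where $(S^*f)_l=E(f\mid U_l)-Ef$. Under (2.3),

$$\Pi f=Ef+SG^{-1}S^*f. \tag{A.3}$$

For a Student copula we identify functions of $x$ with functions of $u=2F(x)-1$. Write $\langle x\rangle=(1+\|x\|^2)^{1/2}$. The density of $\mathbf V$ is $\tau_q(x)\asymp\langle x\rangle^{-\nu-q}$, its marginal density is $\tau_1(x)\asymp\langle x\rangle^{-\nu-1}$, and $1-|u|\asymp\langle x\rangle^{-\nu}$.

With $\rho=\rho_{lk}$ and $\sigma^2=1-\rho^2$, the density of $V_k$ given $V_l=x$ is

$$d_\rho(y\mid x)=c_\nu\sigma^{-1}\langle x\rangle^{\nu+1}\{1+x^2+(y-\rho x)^2/\sigma^2\}^{-(\nu+2)/2}.$$

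Let $d_\rho(y)=c_\nu\sigma^{-1}\{1+(y-\rho)^2/\sigma^2\}^{-(\nu+2)/2}$. Directly from these formulas,

$$d_\rho(y\mid x)\le C\min\{\langle x\rangle^{-1},\ \langle x\rangle^\nu\tau_1(y)\}, \tag{A.4}$$

$$x\,d_\rho(xy\mid x)=d_\rho(y)\{1+O(x^{-2})\}\quad\text{uniformly in }x\ge1,\ y\in\mathbb R. \tag{A.5}$$

**Proposition 1** *Every nonsingular Student copula satisfies (2.3). If $2\le r<\infty$ and $r\gamma<1$, then $|g|_r\le C|Gg|_r$ for all $g\in\mathcal H$.*

**Proof of Proposition 1.** The operator $G$ commutes with the reflection $x\mapsto-x$. We may therefore suppose that $g$ is even or odd, work on $x>0$, and let $\Phi$ and $\mathbf k$ be the matrices of the corresponding sign in Lemma 1.

Let $\mathcal L^s=L^s((0,\infty),x^{-\nu-1}dx;\mathbb C^q)$ and define

$$T_0h(x)=\int_0^\infty\mathbf k(y)h(xy)\,dy .$$

Dilation by $y$ multiplies the $\mathcal L^s$ norm by $y^{\nu/s}$. By Minkowski's inequality, an operator of this form is bounded on $\mathcal L^s$ whenever its kernel is integrable against $y^{\nu/s}$.

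By Lemma 1 and $r\gamma<1$, there are $0<a<\nu/r$ and $\nu/2<a'<\nu$ such that $\Phi$ is invertible on $a\le\operatorname{Re}z\le a'$. On this strip $\Phi^{-1}-\mathbf I$ is holomorphic and $O(\langle\operatorname{Im}z\rangle^{-2})$. By Cauchy's theorem,

$$\mathbf k_1(y)=\frac1{2\pi i}\int_{\operatorname{Re}z=\alpha}\{\Phi(z)^{-1}-\mathbf I\}y^{-z-1}\,dz$$

does not depend on $\alpha\in[a,a']$. Thus $\|\mathbf k_1(y)\|\le C\min(y^{-a-1},y^{-a'-1})$, and the operator $T_1$ with kernel $\mathbf k_1$ is bounded on $\mathcal L^s$ for $2\le s\le r$. The Mellin transform on $\operatorname{Re}z=\nu/2$ turns $I+T_0$ and $I+T_1$ into multiplication by $\Phi$ and $\Phi^{-1}$. Hence $(I+T_1)(I+T_0)=I$ on $\mathcal L^2$.

Let $h=g1_{(1,\infty)}$ and $Hg=T_0h-(Tg)1_{(1,\infty)}$. Then

$$h=(I+T_1)\{(Gg)1_{(1,\infty)}+Hg\},\qquad g=Gg-Tg\ \text{ on }(0,1]. \tag{A.6}$$

For $2\le s<\infty$ we claim that

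$$\begin{aligned}&\|Hg(x)\|\le Cx^{\nu+1}|g|_s,\quad \|Tg(x)\|\le C|g|_s &&(0<x\le1),\\ &\|Hg(x)\|\le Cx^{\nu/s-1}|g|_s &&(x>1).\end{aligned} \tag{A.7}$$

The first line follows from $\|\mathbf k(y)\|\le Cy^{-\nu-2}$ and (A.4). For $x>1$, the range $|y|\le1$ contributes at most $Cx^{-1}|g|_1$ to $Tg(x)$, by (A.4). By (A.5), the rest of $Tg(x)$ differs from $T_0h(x)$ by a sum of terms bounded by

$$Cx^{-2}\int|g_k(y)|\,d_\rho(y\mid x)\,dy\le Cx^{\nu/s-2}\|g_k\|_s .$$

The last step uses Jensen's inequality and (A.4). This proves (A.7).

Suppose (2.3) fails. Then there are unit vectors $g^{(i)}\in\mathcal H$, all of one parity, with $Gg^{(i)}\to0$. A weak limit point $g$ satisfies $Sg=0$. Since $\tau_q>0$ and the components are centred, $g=0$. So $g^{(i)}\to0$ weakly.

By (A.7) with $s=2$, the functions $Hg^{(i)}$, and $Tg^{(i)}$ on $(0,1]$, tend to zero pointwise under square integrable envelopes. Dominated convergence and (A.6) give $|g^{(i)}|_2\to0$, a contradiction. Thus (2.3) holds, and $|g|_2\le C|Gg|_2$.

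The envelope of $Hg$ in (A.7) lies in $\mathcal L^{s'}$ whenever $\nu/s'>\nu/s-1$. For such $s\le s'\le r$, (A.6) gives

$$|g|_{s'}\le C(|Gg|_{s'}+|g|_s).$$

Starting from $s=2$, finitely many steps reach $s'=r$. □

**Proposition 2** *Suppose $\Phi^\pm(z)\mathbf v=\mathbf 0$, where $\mathbf v\ne\mathbf 0$ and $\alpha=\operatorname{Re}z\in(0,\nu/2)$. Put $\gamma_0=\alpha/\nu$. Let $\chi$ be smooth and even, equal to zero near the origin and to one for $|x|\ge1$. Let $g_l$ be $v_l\chi e^\pm_z$ minus its mean.*

*Then $Sg=\Pi f$ for some $f$ with $|f(x)|\le C\langle x\rangle^{(\alpha-2)_+}$. Moreover $E|Sg|^{1/\gamma_0}=\infty$, and there is $\eta>0$ such that, for large $K$,*

$$P\{|\Pi_Kf|>\eta K^{\gamma_0}\}\ge1/K. \tag{A.8}$$

**Proof of Proposition 2.** Since $2\alpha<\nu$, we have $g\in\mathcal H$. Put $b=Gg$. By (A.4), (A.5) and Lemma 1, for $x\ge1$,

$$b(x)=x^z\Phi^\pm(z)\mathbf v+O(x^{\alpha-2}+x^{-1})+\text{constant}. \tag{A.9}$$

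The first term vanishes. The constant comes from centring, so it vanishes in the odd case. Hence $|b_l(x)|\le C\langle x\rangle^{\alpha_1}$, where $\alpha_1=(\alpha-2)_+$.

We next construct $f$ with $E(f\mid V_l)=b_l(V_l)$; see [2] for the general problem of prescribing conditional means. Let $\mu$ be the law of $V_1$. For $j\ge0$, let $I_j=\{2^j\le\langle x\rangle<2^{j+1}\}$ and $m_{lj}=\int_{\langle x\rangle\ge2^j}b_l\,d\mu$, so that $m_{l0}=0$. Put

$$b_{lj}=b_l1_{I_j}+\frac{m_{l,j+1}}{\mu(I_{j+1})}1_{I_{j+1}}-\frac{m_{lj}}{\mu(I_j)}1_{I_j}.$$

Each $b_{lj}$ is centred, supported in $I_j\cup I_{j+1}$ and bounded by $C2^{j\alpha_1}$. Also $\sum_jb_{lj}=b_l$. Define

$$f(x)=\frac1{\tau_q(x)}\sum_{l,j}b_{lj}(x_l)\tau_1(x_l)\prod_{k\ne l}\frac{1\{|x_k|\le2^j\}}{2^{j+1}}.$$

On the support of term $(l,j)$ we have $\langle x\rangle\asymp2^j$, and at most $2q$ terms are nonzero at any point. So $|f|\le C\langle x\rangle^{\alpha_1}$. Term $(l,j)$ contributes $b_{lj}$ to $E(f\mid V_l)$. Being centred, it contributes nothing to the other conditional means. Therefore $Ef=0$ and $S^*f=Gg$, and (A.3) gives $\Pi f=Sg$.

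The function $Sg$ differs by a bounded function from $\sum_lv_le_z^\pm(x_l)$. The modulus of the latter is continuous, homogeneous of degree $\alpha$ and not identically zero. It is thus at least $c\|x\|^\alpha$ on an open cone, and

$$P(|Sg|>y)\ge cy^{-1/\gamma_0}\quad\text{for large }y. \tag{A.10}$$

In particular $E|Sg|^{1/\gamma_0}=\infty$.

On the $u$ scale, $|g_l|\le C(1-|u|)^{-\gamma_0}$ and $|g_l'|\le C(1-|u|)^{-\gamma_0-1}$. Replace $g_l$ by a constant on each end interval of length $1/K$, keeping it continuous. This changes $g_l$ by $O(K^{\gamma_0-1/2})$ in $L^2$, and the new derivative has $L^2$ norm $O(K^{\gamma_0+1/2})$. By (A.1) and the identity $\Pi_Kf=\Pi_KSg$,

$$\|\Pi_Kf-Sg\|_{L^2(P)}\le CK^{\gamma_0-1/2}.$$

Now (A.10) and Chebyshev's inequality give, for fixed $\eta$ and large $K$,

$$P\{|\Pi_Kf|>\eta K^{\gamma_0}\}\ge\{c(2\eta)^{-1/\gamma_0}-C\eta^{-2}\}K^{-1}.$$

Since $1/\gamma_0>2$, a small $\eta$ yields (A.8). □

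The third proposition converts this singularity into a bias for smooth, exactly additive functions. For $i\ge1$, define on $|u|\le1/2$

$$\phi_i(u)=4^{-i}\sin^3(2\pi2^i|u|),\qquad w(u)=\sum_{i\ge1}i^{-2}\sin(2\pi2^i|u|),$$

and extend both by zero. These functions are even and centred, $w$ is bounded, and the $\phi_i$ are uniformly bounded in $C^2$. The identity $4\sin^3x=3\sin x-\sin3x$ gives $\langle w,\phi_i\rangle=\frac3{16}i^{-2}4^{-i}$. For a univariate $h$, write $h^\oplus(\mathbf u)=h(u_1)+h(u_2)+h(u_3)$.

**Proposition 3** *Let $0<z<1$ and $0<\delta<1/2$. Let $P_0$ be the copula of Theorem 2(iii) with $\nu=2$. There is a law $P$ with uniform margins and $|dP/dP_0-1|\le\delta$ with the following property. For large $K$, choose $i$ such that $K\log^3K\le2^i<2K\log^3K$. Then the projection $\Pi_K$ in $L^2(P)$ satisfies*

$$|\Pi_K\phi_i^\oplus-\phi_i^\oplus|\ge cK^{z/2-2}(\log K)^{-8}$$

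*on a set $E_K$ with $P(E_K)\ge1/(4K)$.*

**Proof of Proposition 3.** Let $T_*h=E_{P_0}\{h(U_2)\mid U_1\}$, and define

$$[h_1,h_2]=\tfrac13E_{P_0}(h_1^\oplus h_2^\oplus)=\langle h_1,h_2+2T_*h_2\rangle .$$

By (2.3), this inner product is equivalent to $\langle\cdot,\cdot\rangle$. Even and odd functions are orthogonal in it.

Let $g=\chi e_z^-$ and $b=g+2T_*g$. The function $b$ is odd, and $|b(x)|\le C\langle x\rangle^{-1}$ by (A.9). Let $g_K$ and $v_K$ be the splines with

$$[g_K,h]=\langle b,h\rangle,\qquad [v_K,h]=\langle w,h\rangle\qquad\text{for all splines }h.$$

Then $g_K$ is odd, $v_K$ is even, and both have bounded $L^2$ norm. By symmetry, $g_K^\oplus$ is the additive spline projection of $g^\oplus$ under $P_0$. So (A.8) gives $P_0(|g_K^\oplus|>\eta K^{z/2})\ge1/K$.

With indices taken modulo three, put

$$D(x)=\sum_{l=1}^3(b\tau_1)(x_l)\,(w\tau_1)(x_{l+1})\,\frac{1\{|x_{l+2}|\le\langle x_l\rangle\}}{2\langle x_l\rangle}.$$

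On the $x$ scale $w$ has bounded support, so $\langle x\rangle\asymp\langle x_l\rangle$ on the support of term $l$. Therefore $|D|\le C\langle x\rangle^{-5}\le C\tau_3$. Term $l$ integrates to zero in $x_l$, because it is odd in that variable. It integrates to zero in $x_{l+1}$, because $w$ is centred. Its integral in $x_{l+2}$ is $(b\tau_1)(x_l)(w\tau_1)(x_{l+1})$.

For a small fixed $\theta>0$, the density $\tau_3+\theta D$ thus defines a law $P$ with the required margins and density ratio. This law is invariant under cyclic shifts of the coordinates. Hence $\Pi_K\phi_i^\oplus=s^\oplus$ for a single spline $s$. With $e=s-\phi_i$, the normal equations give, for all splines $h$,

$$[e,h]+\theta\langle b,e\rangle\langle w,h\rangle+\theta\langle w,e\rangle\langle b,h\rangle=0 .$$

Taking $h$ odd shows that the odd part of $e$ is $\zeta g_K$, where $\zeta=-\theta\langle w,e\rangle$. Next take $h=v_K$ and use $[s,v_K]=\langle w,s\rangle$. This gives

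$$\langle w,\phi_i\rangle-[\phi_i,v_K]=\zeta\{\theta^{-1}-\theta\langle b,g_K\rangle\langle w,v_K\rangle\}.$$

The factor in braces is bounded, so it remains to bound the left side from below.

The function $\phi_i$ has a primitive that is supported in $[-1/2,1/2]$ and bounded by $C8^{-i}$. On that interval $T_*v_K$ has a bounded derivative, since $|\partial_xd_\rho(y\mid x)|\le C\tau_1(y)$ for bounded $x$. Also $\|v_K'\|_2\le CK$. Integration by parts yields

$$|[\phi_i,v_K]|\le CK8^{-i}\le C4^{-i}(\log K)^{-3}=o(\langle w,\phi_i\rangle).$$

Hence $|\zeta|\ge ci^{-2}4^{-i}\ge cK^{-2}(\log K)^{-8}$.

For each $\mathbf u$, at least one of $|e^\oplus(\mathbf u)|$ and $|e^\oplus(-\mathbf u)|$ is at least $|\zeta g_K^\oplus(\mathbf u)|$. Since $P_0$ is symmetric, the set $E_K=\{|e^\oplus|>|\zeta|\eta K^{z/2}\}$ has $P_0(E_K)\ge1/(2K)$. Finally, $P\ge P_0/2$. □

### A.1 Proof of Theorem 1

Part (i) follows from Proposition 1 and Lemma 1. If $r\gamma<1$, then $\Pi$ is bounded on $L^r(P)$ by Proposition 1 and (A.3).

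Suppose $\gamma>0$. By Lemma 1 the supremum in (2.5) is attained. Proposition 2 then gives an $f$ that lies in $L^{r_1}(P)$ for some finite $r_1>1/\gamma$, while $\Pi f\notin L^{1/\gamma}(P)$. So $\Pi$ is unbounded on $L^{1/\gamma}$. By interpolation with $L^2$, it is unbounded on every $L^r$ with $1/\gamma\le r\le\infty$.

By the closed graph theorem, $\Pi$ does not map $L^\infty$ into itself. If $\nu\gamma\le2$, the function $f$ is bounded, and its real or imaginary part completes (ii).

For (iii), take any $f\in L^2(P)$ and write $\Pi f=Ef+Sg$ and $\Pi_Kf=Ef+Sg_K$. The spline tuple $d=g_K-Q_Kg$ satisfies

$$\kappa|d|_2^2\le\langle Gd,d\rangle=\langle G(g-Q_Kg),d\rangle=\langle T(g-Q_Kg),d\rangle .$$

Apply Lemma 2 to $g-Q_Kg$, and then (A.2) to $d$. We obtain

$$|g_K-g|_r\le C|g-Q_Kg|_r,\qquad 2\le r\le\infty. \tag{A.11}$$

For finite $s\in[2,r]$ with $s\gamma<1$, Proposition 1, (A.1) and (A.11) give $|g_K|_s\le C\|f\|_{L^s(P)}$. By (A.2),

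$$\|\Pi_K\|_r\le CK^{1/s-1/r}. \tag{A.12}$$

Optimising over $s$ gives the upper bound in (iii).

Since $\|\Pi_K\|_r\ge1$, the lower bound needs proof only when $\gamma>0$ and $r>1/\gamma$. For $r\le r_1$, (A.8) gives $\|\Pi_K\|_r\ge cK^{\gamma-1/r}$. For $r>r_1$, choose $2\le s<1/\gamma$ and put $\vartheta=(1/s-1/r_1)/(1/s-1/r)$. The Riesz–Thorin theorem and (A.12) give

$$cK^{\gamma-1/r_1}\le\|\Pi_K\|_{r_1}\le C\|\Pi_K\|_r^{\vartheta}.$$

As $s\uparrow1/\gamma$, the ratio $(\gamma-1/r_1)/\vartheta$ tends to $\gamma-1/r$. □

### A.2 Proof of Theorem 2

(i) For $l\ne k$ and $0<\operatorname{Re}z<\nu$, Hölder's inequality in (2.4) is strict and gives $|\Phi^\pm_{lk}(z)|<1$. The diagonal entries equal one, so the $2\times2$ determinants do not vanish.

(ii) By Lemma 1, $\Phi^-(z)$ is real and symmetric for real $z$, and positive definite at $\nu/2$. If it has a negative eigenvalue at zero, its smallest eigenvalue vanishes at some $z\in(0,\nu/2)$.

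In the example, $\Phi^-_{23}(0)=0$. The substitution $y=\rho+\sigma\tan\vartheta$ in Lemma 1 gives

$$\Phi^-_{12}(0)=\Phi^-_{13}(0)=\psi_\nu:=\int_0^{\pi/6}\cos^\nu\vartheta\,d\vartheta\Big/\int_0^{\pi/2}\cos^\nu\vartheta\,d\vartheta .$$

This ratio increases with $\nu$, and $\psi_4=\frac13+\frac{3\sqrt3}{4\pi}>2^{-1/2}$. So the eigenvalue $1-\sqrt2\psi_\nu$ is negative.

(iii) Put $\varphi(z,\rho)=\int_0^\infty y^z\{d_\rho(y)-d_\rho(-y)\}\,dy$. For $\rho>0$ the factor in braces is positive, so $\varphi$ is strictly convex in $z$. By (2.4) it is symmetric about $\nu/2$, hence strictly decreasing on $[0,\nu/2]$. Also $\varphi(1,\rho)=\rho$, the mean of $d_\rho$.

For $z\in(0,1)$ we therefore have $\varphi(z,1/2)>1/2$, while $\varphi(z,0)=0$. Choose $\rho\in(0,1/2)$ with $\varphi(z,\rho)=1/2$. With common correlation $-\rho$, every row of $\Phi^-(z)$ sums to zero.

(iv) Here $\Phi^-=\mathbf I$ and $\det\Phi^+=(1-\psi)^{q-1}\{1+(q-1)\psi\}$, where

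$$\psi(z)=\frac{\Gamma\{(1+z)/2\}\,\Gamma\{(1+\nu-z)/2\}}{\sqrt\pi\,\Gamma\{(1+\nu)/2\}}.$$

As in (i), $|\psi|<1$, so the zeros are the solutions of $\psi(z)=-1/(q-1)$. None is real. By conjugation we may take $z=a+2iy$ with $y>0$. The series for the digamma function shows that $\psi(z)$ has argument $-\Theta(a,y)$, where

$$\Theta(a,y)=\int_{(1+a)/2}^{(1+\nu-a)/2}\ \sum_{j\ge0}\frac{y}{(s+j)^2+y^2}\,ds .$$

The integrand is positive and at most its value at $s=1/2$, which is $\frac\pi2\tanh(\pi y)<\frac\pi2$. Thus $\psi(z)<0$ forces $\nu/2-a>2$. This proves the bound on $\gamma$.

As $y\to\infty$, the integrand tends uniformly to $\pi/2$. Also $\Theta$ is strictly decreasing in $a$. If $\nu>4$, the equation $\Theta(a,y)=\pi$ therefore defines, for large $y$, a continuous curve $a(y)\to\nu/2-2$. Along this curve $\psi$ is negative and, by Lemma 1, tends to zero. For all large $q$ it takes the value $-1/(q-1)$, at points $y_q\to\infty$. □

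### A.3 Proof of Theorem 3

Let $\mathbf E_t=(\hat{\mathbf C}-\mathbf C)(\mathbf X_{t-1})$. Suppressing arguments,

$$\hat{\mathbf M}_t-\mathbf M_t=\mathbf E_t\boldsymbol\Sigma_x\mathbf C^{\rm T}+\mathbf C\boldsymbol\Sigma_x\mathbf E_t^{\rm T}+\mathbf E_t\boldsymbol\Sigma_x\mathbf E_t^{\rm T}.$$

The matrices $\boldsymbol\Sigma_x$, $\mathbf M_t^{-1}$ and $\mathbf M_t^{-1/2}\mathbf C\boldsymbol\Sigma_x^{1/2}$ have bounded operator norms. Hence

$$\ell_t\le Cp^{-1}(1+\|\mathbf E_t\|_F^4)\le C\Big\{p^{-1}+\sum_{j,k}(\mathbf E_t)_{jk}^4\Big\}. \tag{A.13}$$

Since $\beta\ge1$, we have $p^{-1}\le Cpa_n$. By Lemma 3, with probability tending to one, every entry of every $\mathbf E_t$ is within $Ca_n^{1/4}$ of the bias $(Q_K\Pi_Jc_{j,k}-c_{j,k})(\mathbf X_{t-1})$.

For $\ell_{n+1}$, use the first inequality in (A.13), Markov's inequality and (A.17) with $r=2$. For $\bar\ell$, use the second inequality, Markov's inequality and (A.17) with $r=4$. For $\ell^*$, use (A.17) with $r=\infty$. □

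### A.4 Proof of Theorem 4

*The model.* Let the factors be i.i.d. with the law $P$ of Proposition 3, taking $z=1-\delta$. Condition (2.3) holds because $P\ge P_0/2$.

The errors are independent stationary GARCH(1,1) series, independent of the factors, with

$$\sigma_{j,t}^2=1+0.1\epsilon_{j,t-1}^2+0.1\sigma_{j,t-1}^2$$

and innovations uniform on $[-\sqrt3,\sqrt3]$. Then $1\le\sigma_{j,t}^2\le5/3$.

Arrange the assets in pairs. Let $k(j)\in\{1,2,3\}$ be congruent to $j$ modulo three. For $2^{d-1}\le j<2^d$, let $i(j)\in\{1,\dots,d\}$ be congruent to $j$ modulo $d$. Set

$$c_{2j-1,k(j)}=1,\qquad c_{2j,k(j)}=1+\phi_{i(j)}^\oplus,$$

and let all other coefficients vanish.

Conditions (D1)–(D3) are immediate. A strictly stationary GARCH(1,1) process is geometrically mixing if its innovations have finite variance and a density bounded away from zero near the origin [9, Chapter 3]. This gives (C1) of [19]. Conditions (C2)–(C4) hold because the components are $C^2$ and the factors are i.i.d. with nonsingular covariance. Conditions (C5)–(C8) hold for every moment order, with a small compact neighbourhood of $(1,0.1,0.1)$ as parameter set. In particular, (C10) allows every $\beta$.

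*A lower bound at each date.* Condition on the factors, within the events of Lemmas 3 and 4. Fix $K$ and $t$, and evaluate all coefficient functions at $\mathbf u=\mathbf X_{t-1}$. Let $\mathbf v_j\in\mathbb R^p$ have entries $-c_{2j,k(j)}$ and $1$ in positions $2j-1$ and $2j$, and zeros elsewhere. These vectors are orthogonal, have bounded lengths and satisfy $\mathbf C^{\rm T}\mathbf v_j=\mathbf 0$. Coordinate $k(j)$ of $\hat{\mathbf C}^{\rm T}\mathbf v_j$ is

$$\xi_j=\hat c_{2j,k(j)}-c_{2j,k(j)}\,\hat c_{2j-1,k(j)} .$$

Since $\hat{\mathbf C}$ has three columns, the span of the $\mathbf v_j$ contains a unit vector $\mathbf v$ with $\|\hat{\mathbf C}^{\rm T}\mathbf v\|^2\ge c\sum_j\xi_j^2$. In both versions of the estimator, the factor covariance used is at least $c\mathbf I$ and the error variances used are nonnegative. Moreover $\mathbf v^{\rm T}\mathbf M_t\mathbf v\le5/3$. Therefore

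$$\Lambda_t:=\frac{\mathbf v^{\rm T}\hat{\mathbf M}_t\mathbf v}{\mathbf v^{\rm T}\mathbf M_t\mathbf v}\ge c\sum_j\xi_j^2,\qquad \ell_t\ge p^{-1}(\Lambda_t-1)_+^2 . \tag{A.14}$$

Let $i$ be the index in Proposition 3. The last complete dyadic block of indices $j\le p/2$ contains at least $cp/\log n$ indices with $i(j)=i$. For these $j$, Lemma 3 shows that the $\xi_j$ are conditionally independent, with

$$E\xi_j=(\Pi_K\phi_i^\oplus-\phi_i^\oplus)(\mathbf u)+O(K^{-2}),\qquad \operatorname{var}\xi_j\asymp K/n. \tag{A.15}$$

Azuma's inequality bounds their fourth central moments by $C(K/n)^2$, so $E\xi_j^4\le C(E\xi_j^2)^2$. By the Paley–Zygmund inequality, each event $\{\xi_j^2\ge E\xi_j^2/2\}$ has probability at least $c$. By Hoeffding's inequality, a fixed positive fraction of these events occur, except with probability $\exp(-cp/\log n)$.

Combine (A.14), (A.15) and Proposition 3, and take a union bound. With probability $1-O(n^{-2})$, for all $t$ and all $K\in\mathcal I_n$,

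$$\Lambda_t\ge\frac{cp}{(\log n)^{17}}\Big\{\frac Kn+K^{z-4}\,1(\mathbf X_{t-1}\in E_K)\Big\}. \tag{A.16}$$

The right side tends to infinity uniformly in $t$ and $K$. On the same event, therefore,

$$\ell_t\ge\frac{cp}{(\log n)^{34}}\Big\{\frac{K^2}{n^2}+K^{-6-2\delta}\,1(\mathbf X_{t-1}\in E_K)\Big\}.$$

*Conclusion.* By a binomial tail bound, with probability tending to one, each $E_K$ contains at least $n/(8K)$ of $\mathbf X_1,\dots,\mathbf X_n$. Since $K^{-2\delta}\ge n^{-2\delta/3}$, part (i) follows. Part (ii) follows because (A.16) and $\mathbf X_n\in E_K$ hold together with probability at least $1/(4K)-O(n^{-2})$.

For (iii), fix a pair $j$ with $i(j)=i$. By Lemma 3, uniformly in $t$,

$$\epsilon_{2j,t}-\hat\epsilon_{2j,t}=x_{t,k(j)}(\Pi_K\phi_i^\oplus-\phi_i^\oplus)(\mathbf X_{t-1})+O_p\big(n^{-2/5}\sqrt{\log n}\big).$$

For even $t$, the events $\{\mathbf X_{t-1}\in E_K,\ |x_{t,k(j)}|\ge1/2\}$ are independent, each with probability at least $1/(8K)$. With probability tending to one, one of them occurs. At that date the first term has modulus at least $cn^{-3/10-\delta/10}(\log n)^{-8}$. □

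**Lemma 1** *Let $\mathbf k^\pm(y)$, $y>0$, have zero diagonal and off-diagonal entries $d_{\rho_{lk}}(y)\pm d_{\rho_{lk}}(-y)$. Then*

$$\Phi^\pm(z)=\mathbf I+\int_0^\infty y^z\,\mathbf k^\pm(y)\,dy .$$

*On $0\le\operatorname{Re}z\le\nu$ we have $\Phi^\pm(z)-\mathbf I=O(\langle\operatorname{Im}z\rangle^{-2})$, and $\det\Phi^\pm$ has finitely many zeros. On $\operatorname{Re}z=\nu/2$ the matrices are positive definite.*

**Proof of Lemma 1.** Write $Z_k=\rho Z_l+\sigma Z'$, with $Z'$ standard normal and independent of $Z_l$. Under the law tilted by $|Z_l|^\nu$, we have $Z_l^2\sim\chi^2_{\nu+1}$. So $Z_k/Z_l$ has density $d_\rho$, which gives the integral formula.

The integral is holomorphic for $-1<\operatorname{Re}z<\nu+1$. For each $j$, $(y\partial_y)^j\mathbf k^\pm(y)=O(\langle y\rangle^{-\nu-2})$, and two integrations by parts in $\log y$ give the decay. The zeros in the closed strip thus lie in a compact set, and so are finitely many.

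On the middle line $\nu-z=\bar z$, and (2.4) is a positive multiple of the Gram matrix of the variables $e_z^\pm(Z_l)$. These are linearly independent because $\mathbf Z$ has a positive density. □

**Lemma 2** *For a nonsingular Student copula, $2\le r\le\infty$ and any tuple $g$,*

$$|T(I-Q_K)g|_2\le CK^{1/r-1/2}|g|_r .$$

**Proof of Lemma 2.** Let $\lambda_u$ be the density of $U_k$ given $U_l=u$, relative to the uniform law. As a function of $y$ it equals $d_\rho(y\mid x)/\tau_1(y)$, which is at most $C/(1-|u|)$ by (A.4). The numerator of its logarithmic derivative is a cubic in $y$, so it has at most four monotone pieces. Hence $\|\lambda_u'\|_1\le C/(1-|u|)$, and (A.1) gives

$$\|(I-Q_K)\lambda_u\|_1\le C\min\{1,\ K^{-1}(1-|u|)^{-1}\}.$$

The right side has $L^2$ norm $O(K^{-1/2})$ in $u$. As $Q_K$ is self-adjoint, this proves the case $r=\infty$. The case $r=2$ is immediate, and interpolation gives the rest. □

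**Lemma 3** *Assume (D1)–(D4). For $2\le r\le\infty$,*

$$\|Q_K\Pi_Jc_{j,k}-c_{j,k}\|_{L^r(P)}\le C(K^{-2}+K^{1/2-1/r}J^{-2}). \tag{A.17}$$

*There is an event of probability $1-O(n^{-2})$, determined by the factors, on which, for all $J,K,j,k$ and $\mathbf u$,*

$$\hat c_{j,k}(\mathbf u)=Q_K\Pi_Jc_{j,k}(\mathbf u)+\varrho_{j,k}(\mathbf u)+\sum_{t=2}^n\omega_{k,t}(\mathbf u)\epsilon_{j,t}.$$

*Here $\varrho$ and $\omega$ do not depend on the errors, $|\varrho_{j,k}|\le J^{-2}$ and $\sum_t\omega_{k,t}^2\le CK/n$. If $J=K$, then also $\sum_t\omega_{k,t}^2\ge cK/n$. With probability $1-O(n^{-2})$, all the noise terms are at most $C(K\log n/n)^{1/2}$ in modulus at $\mathbf X_1,\dots,\mathbf X_n$.*

**Proof of Lemma 3.** By (A.1), $\|\Pi_Jc_{j,k}-c_{j,k}\|_{L^2(P)}\le CJ^{-2}$. By (2.3), the components of this difference obey the same bound. Applying $Q_K$ and using (A.1) and (A.2) gives (A.17).

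Let $\mathbf B$ be an $L^2(P)$-orthonormal basis of the additive splines with $J$ intervals. By (2.3) and (A.2), $\|Q_K\mathbf B(\mathbf u)\|^2\le CK$ and $\|\mathbf B(\mathbf u)\|^2\le CJ$. Also $\|\mathbf B(\mathbf u)\|^2\ge cJ$, because some B-spline of norm $O(J^{-1/2})$ is at least $1/m$ at $u_1$.

Put $\bar{\mathbf X}_t=(1,\mathbf X_t^{\rm T})^{\rm T}$ and $\mathbf D_t=\bar{\mathbf X}_t\otimes\mathbf B(\mathbf X_{t-1})$. Then $E\mathbf D_t\mathbf D_t^{\rm T}=E(\bar{\mathbf X}_t\bar{\mathbf X}_t^{\rm T})\otimes\mathbf I$. By (2.3) applied to linear functions, its eigenvalues lie in $[c,C]$.

Each entry of $\mathbf D_t\mathbf D_t^{\rm T}$ has modulus and variance at most $CJ$. Apply Bernstein's inequality separately to even and odd dates. Outside an event whose probability is at most any prescribed negative power of $n$, the sample Gram matrix is within $C(J^3\log n/n)^{1/2}=o(1)$ of its mean in operator norm.

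Let $e_{j,t}=\sum_kx_{t,k}(c_{j,k}-\Pi_Jc_{j,k})(\mathbf X_{t-1})$. By independence, $E\mathbf D_te_{j,t}=\mathbf 0$, and by (A.17), $|e_{j,t}|\le CJ^{-3/2}$. Each entry of $\mathbf D_te_{j,t}$ therefore has modulus at most $CJ^{-1}$ and variance at most $CJ^{-3}$. Bernstein's inequality and a union bound over $j$ and $J$ show that the sample mean of $\mathbf D_te_{j,t}$ has norm at most $CJ^{-1}(\log n/n)^{1/2}$, with the required probability.

The least squares formula now gives the expansion, with

$$|\varrho_{j,k}|\le CK^{1/2}J^{-1}(\log n/n)^{1/2}\le J^{-2},\qquad \sum_t\omega_{k,t}(\mathbf u)^2\asymp\|Q_K\mathbf B(\mathbf u)\|^2/n .$$

The last assertion follows from Azuma's inequality, applied conditionally on the factors, and a union bound. □

**Lemma 4** *In the model of Theorem 4, with probability $1-O(n^{-2})$, the kernel estimator of [19] satisfies $\hat{\boldsymbol\Sigma}_x(\mathbf u)\succeq c\mathbf I$ for all $\mathbf u\in[-1,1]^3$.*

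**Proof of Lemma 4.** Under (C9), the kernel $\mathsf K$ is a symmetric Lipschitz density with bounded support, and the bandwidth is $h\asymp n^{-a}$ with $0<a<1/4$. The density of $P$ is at least

$$c\langle x\rangle^{-5}\prod_l\langle x_l\rangle^3\ge c\langle x\rangle^{-2}\ge c\min_l(1-|u_l|).$$

The kernel is bounded below on some interval $[r_1,r_2]\subset(0,\infty)$. The shell of radii $r_1h$ and $r_2h$ around any $\mathbf u$ contains a part of the cube with volume at least $ch^3$ and distance at least $ch$ from the boundary. Thus $\mu_h(\mathbf u):=E\mathsf K(\|\mathbf X_1-\mathbf u\|/h)\ge ch^4$, and $n\mu_h(\mathbf u)$ is at least a positive power of $n$.

Let $\psi$ be any of the functions $1$, $u_k$ and $u_ku_l$. Bernstein's inequality on even and odd dates gives

$$\frac1{n-1}\sum_{t=2}^n\mathsf K(\|\mathbf X_{t-1}-\mathbf u\|/h)\,\psi(\mathbf X_t)=\mu_h(\mathbf u)\{E\psi(\mathbf X_1)+o(1)\}$$

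uniformly on a grid of mesh $n^{-2}$, with probability $1-O(n^{-2})$. The Lipschitz property extends this to the cube. So $\hat{\boldsymbol\Sigma}_x(\mathbf u)$ is uniformly close to $\operatorname{cov}(\mathbf X_1)$, which is positive definite. □
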